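# Robust chaotic switching of chimera states in two weakly coupled populations of quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the macroscopic equations of two identical populations of heterogeneous quadratic integrate-and-fire neurons coupled by pulses of finite width. For an open set of parameters with weak coupling, narrow pulses and weak heterogeneity, we prove that there is a trapping region in which every solution has a positive Lyapunov exponent. Almost every solution there undergoes infinitely many chimera episodes. In each episode one population stays almost fully synchronized while the order parameter of the other falls to about 1/3. The populations swap these roles in long trains, and the population that opens a train varies chaotically. The coupling between the populations may be excitatory or inhibitory, and its strength is close to one third of the internal one. We obtain the result by constructing a Lorenz attractor in the Ott–Antonsen equations of the standard two-population chimera model, with a single phase lag and a narrow Lorentzian frequency distribution. No numerical computation is used.

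## I. INTRODUCTION

A symmetric network of oscillators can split spontaneously into a coherent and an incoherent part. Such chimera states were discovered by Kuramoto and Battogtokh [1]. Their simplest setting is the pair of populations of Abrams et al. [2], which the Ott–Antonsen ansatz [3] reduces to three ordinary differential equations. Reference [2] also suggested a link with unihemispheric sleep. That analogy asks for more than a broken symmetry, because the hemispheres take turns.

Ratas and Pyragas [4] carried this setting over to spiking neurons. With the Lorentzian ansatz [5] they reduced two populations of quadratic integrate-and-fire (QIF) neurons to four equations. Among the states they found numerically is a chaotic one, in which synchronous spiking jumps between the populations.

There are related observations for phase oscillators. Laing added frequency heterogeneity to the model of Ref. [2] and found chaos organized by a gluing bifurcation [6,7]. Two-population chaos has also been reported for Winfree oscillators [8] and for Kuramoto–Sakaguchi oscillators with unequal phase lags [9,10]. Bick et al. [10] asked whether time-reversal symmetry supplies homoclinic structures whose breaking yields attracting chaos.

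The evidence for chaos in these works is numerical, and it does not exclude stable periodic windows arbitrarily close to the chaotic parameters. Analytical constructions exist for small networks with specially chosen coupling functions [11,12]. We know of no proof of a chaotic attractor in the models of Refs. [4] and [6].

In this paper we give such a proof for both models, in a particular corner of parameter space. For phase oscillators we construct a Lorenz attractor near the reversible limit of pure cosine coupling. Each of its wings is a long train of alternating chimera episodes. Its chaotic properties are robust, so they pass to weakly coupled neurons. The main step is to find homoclinic loops of a symmetric state that change their orientation as a parameter varies. Rychlik [13] first used such an inclination flip to create Lorenz attractors. Here it allows us to verify a criterion of Shilnikov [14,15] without computing the loops.

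Section II presents the model and the results. Section III treats the symmetric solutions. The Lorenz attractor is constructed in Sec. IV and transferred to the neurons in Sec. V. Section VI discusses the scope of the results.

## II. THE MODEL

Neuron $j$ of population $k=0,1$ obeys $\dot V_{j,k}=V_{j,k}^2+\eta_j+\mathcal I_k$ and is reset from $+\infty$ to $-\infty$. The $\eta_j$ have a Lorentzian distribution with center $\bar\eta$ and half-width $\Delta$. The macroscopic equations of Ref. [4] for the firing rates $r_k>0$ and mean potentials $v_k$ are

$$
\begin{gathered}
\dot r_k=\Delta/\pi+2r_kv_k,\qquad \dot v_k=\bar\eta+v_k^2-\pi^2r_k^2+\mathcal I_k,\\
\mathcal I_k=V_{th}(J_{in}S_k+J_{ex}S_{1-k}),\qquad S_k=\frac12-\frac1\pi\arctan\frac{V_{th}-v_k}{\pi r_k}.
\end{gathered}\tag{1}
$$

Here $S_k$ is the fraction of neurons above $V_{th}$. The Kuramoto order parameter of the phases $2\arctan V_{j,k}$ is $Z_k=(1+iW_k)/(1-iW_k)$, where $W_k=v_k+i\pi r_k$.

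Fix a tolerance $0<\alpha<1/10$ and an integer $\ell\ge2$. Define the synchronous set and the two chimera sets by

$$
B=\{|Z_0|,|Z_1|>1-\alpha\},\qquad C_k=\{|Z_k|<\tfrac13+\alpha,\ |Z_{1-k}|>1-\alpha\}.
$$

An *episode of type $k$* is an excursion from $B$ that visits $C_k$. The *itinerary* of a solution lists the types of its episodes. Let $\omega_0=0101\ldots$ and $\omega_1=1010\ldots$ be the alternating words of length $n$. We write $a\asymp a'$ if $a/a'$ lies between two positive constants.

**Theorem 1.** *For every sufficiently large $n$ and either sign of $J_{ex}$, there is a nonempty open set of parameters for which Eqs. (1) have a bounded open trapping region with the following properties.*

*(a) Every solution in the region has a positive largest Lyapunov exponent, defined as a lower limit.*

*(b) For Lebesgue almost every initial point in the region, the itinerary is, after finitely many symbols, an infinite concatenation of $\omega_0$ and $\omega_1$.*

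*(c) Every infinite concatenation in which neither word occurs more than $\ell$ times in succession is the itinerary of a solution in the region.*

*These properties persist under all sufficiently $C^1$-small perturbations of Eqs. (1), symmetric or not. On the parameter set, $\bar\eta$ is close to 1, $J_{in}>0$ is small, and*

$$
V_{th}\asymp n^3,\qquad \Delta/J_{in}\asymp n^{-9},\qquad |J_{ex}|/J_{in}-\tfrac13\asymp n^{-2}.
$$

### A. Weak-coupling limit

Put

$$
\bar\eta=1,\quad V_{th}=1/b,\quad J_{in}=\pi(1+b^2)\chi,\quad J_{ex}=\kappa J_{in},\quad \Delta=\chi D/2,\tag{2}
$$

with $\chi$ small. Equations (1) become $\dot Z_k=2iZ_k+\frac i2(1+Z_k)^2(\mathcal I_k+i\Delta)$. With $\beta=\arctan b$, the function $S_k$ is the Poisson integral of the arc $(\pi-2\beta,\pi)$. Hence

$$
S_k=\frac\beta\pi+2\,\mathrm{Re}\sum_{j\ge1}a_jZ_k^j,\qquad a_1=-\frac{e^{i\beta}\sin\beta}{\pi}.
$$

Substitute $Z_k=z_ke^{2it}$ and average over $t$. The constant term of $S_k$ gives a common rotation, which we remove. Of the other terms only $a_1$ contributes. In the time $\chi t$ we obtain

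$$
\dot z_k=-\frac D2z_k+\frac12\big[(b-i)H_k-(b+i)\bar H_kz_k^2\big],\qquad H_k=z_k+\kappa z_{1-k}.\tag{3}
$$

These are the equations of Refs. [2,6], with phase lag $\pi/2-\beta$. Modulo the common phase they define a three-dimensional flow.

By a Lorenz attractor we mean the geometric model of Afraimovich, Bykov and Shilnikov, as described in Refs. [14,15]. Its trapping region is *pseudohyperbolic*. That is, over the maximal invariant set there is a dominated splitting into a uniformly contracted line and a plane in which areas grow exponentially.

**Theorem 2.** *For every sufficiently large $n$ there is a nonempty open set of parameters, with $b\asymp n^{-3}$, $D\asymp n^{-9}$ and $\kappa-\frac13\asymp n^{-2}$, for which the three-dimensional flow (3) has a Lorenz attractor. It has a trapping region with properties (a)–(c), with $z_k$ in place of $Z_k$.*

## III. SYMMETRIC SOLUTIONS AND THEIR STABILITY

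As in Ref. [9], we use $z_0\bar z_1$ and $|z_0|^2-|z_1|^2$ as coordinates. Let

$$
q_k=1-|z_k|^2,\quad Q=q_0+q_1,\quad Y=q_0-q_1,\quad \Lambda=4q_0q_1,\quad z_0\bar z_1=\kappa+Re^{i\theta}.
$$

Write $p=1-\cos\theta$, $P=\kappa+R$ and $G=P-Rp=\mathrm{Re}\,z_0\bar z_1$. The identity $|z_0\bar z_1|^2=(1-q_0)(1-q_1)$ gives

$$
w:=Q-2\kappa Rp=1-P^2+\Lambda/4 .
$$

Direct differentiation of Eqs. (3) yields

$$
\begin{aligned}
\dot\theta&=Y/2-\kappa R^{-1}\sin\theta\,[b(1-\kappa^2+R^2)-D],\\
\dot Y&=\kappa RQ\sin\theta-Y[b(1+\kappa G-Q)+D],\\
\dot\Lambda&=4DQ-\Lambda[b(2+2\kappa G-Q)+2D],\\
\dot R&=b[\kappa(1-P^2)+Rw/2-\kappa p(1-\kappa^2-2R^2)]-D(P-\kappa p).
\end{aligned}\tag{4}
$$

Exchanging the populations reverses $\theta$ and $Y$. For $b=D=0$, both $w$ and $\Lambda$ are conserved. When they vanish, $R=1-\kappa$ and $1-\kappa^2-2R^2=(1-\kappa)(3\kappa-1)$. This singles out $\kappa=1/3$.

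With $g=\kappa(1-\kappa)$, introduce new parameters $(\epsilon,m,d)$ by

$$
b=\frac{g\epsilon^3}{1+\kappa},\qquad \frac{3\kappa-1}{1+\kappa}=m\epsilon^2,\qquad D=dg^2\epsilon^9.\tag{5}
$$

Throughout, $\epsilon$ is small, $d$ is near 3, and $m$ lies in a compact subset of $(0,\infty)$. Estimates are uniform in these parameters.

From now on we measure $Q,Y,w$ in units of $g\epsilon^4$, $\Lambda$ in units of $g^2\epsilon^8$, and time in units of $1/(g\epsilon^2)$. Set

$$
\vartheta=\theta/\epsilon^2,\quad \sigma=2\epsilon^{-2}\sin(\theta/2),\quad \psi=\sigma\sqrt{R/(1-\kappa)},\quad x=(w,\Lambda).
$$

Then $Q=w+\psi^2$ and $\Lambda=Q^2-Y^2$ exactly, and $R=(1-g\epsilon^4w+g^2\epsilon^8\Lambda/4)^{1/2}-\kappa$. For bounded $x$ and all $\theta$, Eqs. (4) give

$$
\begin{aligned}
\dot w&=-\epsilon w+\epsilon^3(2d+m\psi^2)+O(\epsilon^5(1+\psi^2)),\\
\dot\Lambda&=-2\epsilon\Lambda+4d\epsilon^3Q+\Lambda\,O(\epsilon^5(1+\psi^2)),\\
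\dot\vartheta&=Y/2+O(\epsilon\sigma).
\end{aligned}\tag{6}
$$

The $x$-derivatives of the remainders at fixed $\theta$ obey the same bounds. Near $\theta=0$ we use the coordinates $(\psi,Y,w)$. On bounded sets,

$$
\dot\psi=(Y-\epsilon\psi)/2+\epsilon^3f_1,\qquad \dot Y=\psi Q-\epsilon Y+\epsilon^3f_2 .\tag{7}
$$

There all remainders are uniformly smooth, and $f_1,f_2$ are odd in $(\psi,Y)$.

The symmetric solutions with $\theta=0$ form the axis $\psi=Y=0$. It contains the equilibrium $O$ with $w=2d\epsilon^2$. To resolve $O$ we use *saddle units*: $\epsilon$ for $\psi$, $\epsilon^2$ for $Q,Y,w$, $\epsilon^4$ for $\Lambda$, and $1/\epsilon$ for time. In these units the system is, up to $O(\epsilon)$ on bounded sets,

$$
\dot\psi=(Y-\psi)/2,\qquad \dot Y=\psi(w+\psi^2)-Y,\qquad \dot w=2d-w.\tag{8}
$$

The longitudinal exponent is $-1$, and the transverse exponents $s$ solve $(s+1)(s+\frac12)=d$. For $d=3$ they are $1$ and $-5/2$.

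Let $\nu$ be the modulus of the ratio of the longitudinal exponent to the unstable one. By the implicit function theorem, $\nu=1$ on an analytic surface $d=d(\epsilon,m)=3+O(\epsilon)$, and $\nu<1$ for slightly larger $d$. We stay on this surface until the end of Sec. IV.

Return to the units of Eq. (7), and consider a bounded region. By Eq. (6), the inequality $w\ge5\epsilon^2$ is preserved. When it holds, the flow crosses transversally from $\psi Y<0$ into $\psi Y>0$. In the latter set $|Y+3\epsilon\psi|$ grows exponentially, because

$$
\tfrac{d}{dt}(Y+3\epsilon\psi)=(Q-\tfrac32\epsilon^2)\psi+\tfrac12\epsilon Y+O(\epsilon^3)(|\psi|+|Y|).
$$

Let $\Gamma$ be the unstable separatrix of $O$ that starts with $\psi>0$. Along $\Gamma$ there is a unique invariant field of planes $\mathcal E$ that tends at $O$ to the span of the unstable direction and the axis. It depends continuously on the vector field [16].

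**Lemma 1.** *Fix $Y_1>0$. The separatrix $\Gamma$ reaches $Y=Y_1$ with $\psi>0$ and $x=O(\epsilon^2)$. There $\mathcal E$ meets the section $Y=Y_1$ along a vector $(\delta w,\delta\Lambda)=(1,O(\epsilon^2))$.*

*Proof.* Work in saddle units, with $Y\le Y_1\epsilon^{-2}$. Equation (6) gives $5\le w\le C$. On $Y=2\psi>0$ we have $\dot Y-2\dot\psi=(Q-3+o(1))\psi>0$. The separatrix starts with $Y\approx3\psi$, so it keeps $Y\ge2\psi$, and $\psi$ increases exponentially. Since $\dot\Lambda\le-\Lambda+13Q$, it follows that $\Lambda\le CQ$. This proves the first claim.

Choose a constant $M$ such that $\psi\ge2$ for $Y\ge M$. On the section $Y=M$, the separatrix and its plane converge to those of Eq. (8). In that system $w\equiv6$ on $\Gamma$ and $\delta\dot w=-\delta w$. Hence the limiting plane meets the section in a vector with $\delta w\ne0$.

Beyond this section take $Y$ as the independent variable. We have

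$$
\dot Y\asymp Q^{3/2},\quad \partial_x\dot Y=O(Q^{1/2}),\quad \dot x=O(Q),\quad \partial_x\dot x=O(1).
$$

Thus $\partial_x(\dot x/\dot Y)=O(Y^{-3/2})$, which is integrable. By dominated convergence the fundamental matrix tends to that of Eq. (8) over $[M,\infty)$. Its first row is $(a,0)$ with $a\neq0$, because $\dot w=0$ on the limiting separatrix. So $\delta\Lambda/\delta w$ stays bounded in saddle units, which is the second claim. ∎

## IV. NON-SYMMETRIC SOLUTIONS AND BIFURCATIONS

### A. Slow drift

Put $y=\sqrt\Lambda$, $\rho=w/y$ and $h=1-\rho$. At $\epsilon=0$, the surface $h=0$ contains the orbits asymptotic to the axis. We show in Sec. IV B that, for $h>0$, successive episodes follow the planar flow

$$
x'=F(x):=4\pi(m,12)-E(x)T(x),\qquad E(x)=(w,2\Lambda).\tag{9}
$$

The prime denotes $d/d\tau$, where $\tau$ is $\epsilon$ times the number of episodes, and

$$
T=\int_{\mathbb R}\frac{dY}{Q\sqrt{Q-w}}=\frac{\mathcal T(\rho)}{\sqrt y},\qquad Q=\sqrt{Y^2+\Lambda},\qquad \mathcal T(\rho)=\int_{\mathbb R}\frac{ds}{\sqrt{\cosh s-\rho}} .
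$$

The function $\mathcal T$ increases, and $\mathcal T\asymp\log(2/h)$ for $0\le\rho<1$.

For $|\rho|\le\frac12$ and bounded $x$, we have $ET=O(\Lambda^{1/4})$ and $\partial_x(ET)=O(\Lambda^{-3/4})$. Picard iteration therefore gives a unique solution with $x(\tau)/\tau\to4\pi(m,12)$ as $\tau\to0$. Along it $\partial_xF=O(\tau^{-3/4})$ is integrable. We can thus define the variation $\delta x(\tau)$ with $\delta x(0)=(1,0)$. Both depend continuously on $m$.

**Lemma 2.** *There are $0<m_1<m_2$ such that, for all $m\in[m_1,m_2]$, $\rho$ increases along $x(\tau)$ and reaches 1 at a finite time $\tau_*(m)$, with $\rho'(\tau_*)>0$. As $\tau\to\tau_*$, $\delta\rho$ has a limit and $\delta y=O(\log(1/h))$. The limit is negative at $m_1$ and positive at $m_2$.*

*Proof.* Set

$$
u=my/6,\qquad \lambda=(6/m)^{3/2}/(24\pi),\qquad \Psi=\lambda u^{3/2}\mathcal T(\rho).
$$

Then $\rho'=24\pi(u-\rho)/y^2$, and $u/\rho\to2$ at the origin. Let $\xi=u(2\rho-u)=\rho^2-(u-\rho)^2$. While $u>\rho$,

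$$
\frac{du}{d\rho}=\frac{u(1-\Psi)}{u-\rho},\qquad \frac{d\xi}{d\rho}=2u\Psi .\tag{10}
$$

It follows that $\rho<u<2\rho$ and $\xi\asymp\lambda\rho^{7/2}$, with absolute constants.

Call $\lambda$ admissible if $u>\rho$ on all of $(0,1]$. Small $\lambda$ are admissible and large $\lambda$ are not. Admissibility is an open condition because $\mathcal T$ is integrable. Let $(0,\lambda_*)$ be the maximal admissible interval that starts at zero. On it $\tau_*$ is finite and continuous.

By homogeneity, $\operatorname{div}F=-\frac52T$. Liouville's formula gives

$$
\mathcal W:=y'\delta\rho-\rho'\delta y=\frac{24\pi\Theta}{y^2},\qquad \Theta=\exp\Big(-\frac52\int_0^\rho\frac{\Psi\,d\rho}{u-\rho}\Big).
$$

Both $\delta x$ and $x'$ solve the variational equation. Hence $(\delta\rho/\rho')'=-\mathcal W\,\partial_y\rho'/\rho'^2$, where $\partial_y\rho'=24\pi(2\rho-u)/y^3$. At the origin $\delta\rho\sim1/y$ and $\rho'\sim2\pi m/y$. Integration yields

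$$
4\pi m\,\frac{\delta\rho}{\rho'}=2-\int_0^\rho\frac{\xi\,\Theta}{(u-\rho)^3}\,d\rho .\tag{11}
$$

So $\delta\rho$ has a limit at $\rho=1$, and the formula for $\mathcal W$ gives the bound on $\delta y$. For small $\lambda$ the integral is $O(\lambda)$ and the limit is positive. It remains to show that the integral over $(0,1)$ tends to infinity as $\lambda\uparrow\lambda_*$.

First, $u/\rho$ decreases. Indeed, $\zeta=\xi/\rho^2=1-(u/\rho-1)^2$ satisfies

$$
\rho\,d\zeta/d\rho=2\lambda\rho^{3/2}\mathcal T(\rho)(u/\rho)^{5/2}-2\zeta .
$$

Every critical point of $\zeta$ would thus be a strict minimum. Since $\zeta>0=\zeta(0^+)$, there are none. Consequently $u(1)\to1$ as $\lambda\uparrow\lambda_*$. Otherwise $u/\rho$ would stay uniformly above 1 along a sequence, and $\lambda_*$ would be admissible.

Second, $\Theta$ is bounded below for $\lambda\in[\lambda_*/2,\lambda_*)$. Choose $\rho_1<1$ such that $\Psi\ge2$ on $[\rho_1,1)$ for all these $\lambda$. There $u$ decreases, and Eq. (10) gives

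$$
\int_{\rho_1}^1\frac{\Psi\,d\rho}{u-\rho}\le2\log\frac{u(\rho_1)}{u(1)}\le2\log2 .
$$

On $(0,\rho_1]$ we have $u/\rho\ge u(\rho_1)/\rho_1>1/\rho_1$, so that part of the integral is bounded too.

Finally, Eq. (10) gives $(u-\rho)^2\le(u(1)-1)^2+Ch\log(2/h)$. Thus $\xi\ge\frac14$ on a fixed neighborhood of $\rho=1$ for $\lambda$ near $\lambda_*$. Since $\int_0[h\log(2/h)]^{-3/2}dh=\infty$, the integral in Eq. (11) tends to infinity. We take $m_1$ with $\lambda$ close to $\lambda_*$, and $m_2$ with $\lambda$ small. ∎

### B. Trains of episodes

From now on $m\in[m_1,m_2]$. Fix $K$ larger than all values of $|w|$ and $y$ on the curves of Lemma 2. Put $Y_1=2K+1$ and $c_1=\frac14\min_m\rho'(\tau_*)$. Consider the sections $\Sigma^\pm=\{Y=\pm Y_1,\ \psi>0\}$ with coordinates $x$, where $|w|,y\le K$.

An orbit from $\Sigma^+$ makes almost a full turn in $\theta$ and returns to $Y=Y_1$ with $\psi<0$. After exchanging the populations it lies on $\Sigma^-$. We call this the *episode map*. An orbit from $\Sigma^-$ with $h>0$ not too small then passes near the axis to $\Sigma^+$. Let $\Phi$ be this passage followed by the episode map.

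**Lemma 3.** *The map $\Phi$ is defined in the following regions and has these properties.*

*(i) On compact subsets of $\{\Lambda>0,\ h>0\}$, $\Phi(x)=x+\epsilon F(x)+O(\epsilon^2)$ in $C^1$.*

*(ii) If $\Lambda\ge\epsilon$ and $|\rho|\le\frac12$, then*

$$
\Phi(x)=x+4\pi\epsilon(m,12)+O(\epsilon\Lambda^{1/4}),\qquad \partial_x\Phi=I+O(\epsilon\Lambda^{-3/4}).
$$

*(iii) If $y\asymp1$ and $c_1\epsilon\le h\le\frac12$, then, with $L=\log(1/h)$, the image $(\bar h,\bar y)$ satisfies*

$$
\bar h=h-\epsilon\rho'+O(\epsilon^2L),\qquad \bar y=y+O(\epsilon L),\qquad
\frac{\partial(\bar h,\bar y)}{\partial(h,y)}=I+\epsilon\begin{pmatrix}O(1)&O(1)\\O(1/h)&O(L)\end{pmatrix}.
$$

*Here $\rho'$ is evaluated at $x$ from Eq. (9).*

*Proof.* During an episode, $\sigma$ is bounded below and $Y=\sqrt{Q^2-\Lambda}\asymp\sigma^2$. The angle $\vartheta$ increases over an interval of length $2\pi\epsilon^{-2}+O(1)$. Equations (6) give, in $C^1$ with respect to $x$,

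$$
\frac{dx}{d\vartheta}=2\epsilon^3(m,12)-\frac{2\epsilon E(x)}{\sqrt{(w+\sigma^2)^2-\Lambda}}+O(\epsilon^2\sigma^{-2}+\epsilon^4).
$$

Since $\int\sigma^{-2}d\vartheta$ is bounded, $x$ changes by $O(\epsilon)$, so the assumed bounds hold throughout. The initial and final values of $\sigma$ are $O(\epsilon)$-close in $C^1$ to $(\sqrt{Y_1^2+\Lambda}-w)^{1/2}$. Hence the episode map is

$$
x\mapsto x+\epsilon\,[4\pi(m,12)-E\,T_{out}]+O(\epsilon^2)\quad\text{in }C^1,\tag{12}
$$

where $T_{out}$ is the part $|Y|>Y_1$ of the integral defining $T$. This holds uniformly, including near $x=0$ and $h=0$.

For the passage we integrate $dx/dY=\dot x/\dot Y$ over $[-Y_1,Y_1]$, with $Q=\sqrt{Y^2+\Lambda}$, $\psi=\sqrt{Q-w}$ and $\dot x=-\epsilon E+O(\epsilon^3)$. In case (i) this is a regular perturbation, and it supplies the rest of $T$.

In case (ii), $\psi^2\asymp Q\asymp|Y|+y$, and

$$
\dot Y\asymp Q^{3/2},\quad \partial_x\log\dot Y=O(Q^{-2}),\quad \dot x=O(\epsilon y),\quad \partial_x\dot x=O(\epsilon).
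$$

The passage lasts $O(y^{-1/2})=O(\epsilon^{-1/4})$. Both $\log\Lambda$ and $\rho$ change at a rate $O(\epsilon)$, so these bounds persist. Integration gives a displacement $O(\epsilon y^{1/2})$ and a Jacobian $I+O(\epsilon y^{-3/2})$.

In case (iii), $\psi^2=\sqrt{Y^2+y^2}-y+hy\asymp Y^2+h$ and $\dot Y\asymp\psi$. The term $-\epsilon E$ leaves $h$ unchanged, so

$$
dh/dY=O(\epsilon^3/\psi),\qquad dy/dY=O(\epsilon/\psi).
$$

Differentiation in $y$ preserves these bounds, and differentiation in $h$ multiplies them by $\psi^{-2}$. Moreover $\int dY/\psi=O(L)$ and $\int dY/\psi^3=O(1/h)$. Thus $h$ changes by $O(\epsilon^3L)=o(h)$ and $y$ by $O(\epsilon L)$. Because $\epsilon/h\le1/c_1$, Gronwall's inequality bounds the fundamental matrix. Integrating again, its first row is $(1,0)+O(\epsilon^2)$ and its second row is $(O(\epsilon/h),1+O(\epsilon L))$.

Composition with the map (12) proves all three statements. ∎

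During the turn in $\theta$, the unscaled variables satisfy $q_1=o(1)$ and $q_0=\frac49(1-\cos\theta)+o(1)$. So $|z_1|$ stays near 1, while $|z_0|$ falls to $\frac13+o(1)$ and recovers. This is exactly one episode of type 0. The passages lie in $B$. Since the populations are exchanged at each step, successive episodes alternate in type.

Let $x_j\in\Sigma^-$ be the point of $\Gamma$ after $j$ episodes. Let $\delta x_j$ be the image there of the vector of Lemma 1. Let $N=N(\epsilon,m)$ be the first index with $h_N\le c_1\epsilon$.

**Lemma 4.** *For small $\epsilon$ the index $N$ exists, and $\epsilon N\to\tau_*(m)$ uniformly. Moreover $y_N\asymp1$ and $|h_N|\le C\epsilon$. There is $h_0>0$ such that every step with $j<N$ and $h_j\le h_0$ lowers $h$ by at least $3c_1\epsilon$. For $m=m_1$ and $m=m_2$, $|\delta y_N|\le C\log(1/\epsilon)$ and $|\delta h_N|\asymp1$, and $\delta h_N$ has opposite signs at these two values.*

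*Proof.* Lemma 1 and Eq. (12) give $x_1=4\pi\epsilon(m,12)+O(\epsilon^2)$ and $\delta x_1=(1,0)+O(\epsilon)$. For $j\epsilon\le\tau_0$ with $\tau_0$ small, Lemma 3(ii) and induction give

$$
x_j=4\pi j\epsilon\,[(m,12)+O((j\epsilon)^{1/4})],\qquad \delta x_j=(1,0)+O(\tau_0^{1/4}).
$$

After that, Lemma 3(i) is an Euler scheme for Eq. (9) and its linearization. Since $\tau_0$ is arbitrary, uniqueness shows that $(x_j,\delta x_j)$ approaches $(x(j\epsilon),\delta x(j\epsilon))$ uniformly, until $h$ reaches any fixed $h_0>0$.

For the remaining steps use Lemma 3(iii), whose constants do not depend on $h_0$. As long as $y$ is near $y(\tau_*)$, each step lowers $h$ by between $3c_1\epsilon$ and $C\epsilon$. There are $O(h_0/\epsilon)$ such steps, and over them

$$
\sum_i\epsilon\log\frac1{h_i}\le Ch_0\log\frac1{h_0},\qquad \sum_{i<j}\frac\epsilon{h_i}\le C\log\frac1{h_{j-1}}.
$$

The first sum shows that $y$ does stay near $y(\tau_*)$ if $h_0$ is small. While $\delta h$ is bounded, the second row of the Jacobian gives $|\delta y_j|\le C\log(1/h_{j-1})$. The first row then shows that $\delta h$ changes by only $O(h_0\log(1/h_0))$. This closes the induction. The claims follow from Lemma 2 because $h_0$ can be arbitrarily small. ∎

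### C. Return to the symmetric state

An orbit on $\Sigma^-$ lies in the wedge $Y<0<\psi$. We say that it *passes* if it leaves the wedge through $Y=0$, *turns back* if it leaves through $\psi=0$, and *lands* if it stays forever. For $w\ge5\epsilon^2$ the exits are transverse, so the first two conditions are open.

**Lemma 5.** *Consider an orbit starting on $\Sigma^-$ with $y\asymp1$ and $|h|\le C\epsilon$. It passes if $h\ge c_1\epsilon$ and turns back if $h\le-c_1\epsilon$. If it lands, it tends to $O$ tangent to the axis. In that case, any vector tangent to $\Sigma^-$ with $|\delta h|\asymp1$ and $|\delta y|\le C\log(1/\epsilon)$ is transverse to $W^s(O)$. It points to the side of $\Gamma$ exactly when $\delta h>0$.*

*Proof.* In the wedge, $\psi$ and $-Y$ decrease, and $w\ge5\epsilon^2$ remains bounded. By Eq. (7),

$$
\tfrac{d}{dt}(\psi-Y)\le-\tfrac13\min(w,1)(\psi-Y).
$$

For $t\le\epsilon^{-1/2}$ we have $w\asymp y\asymp1$, and $h$ changes by $O(\epsilon^{5/2})$. If the orbit stays in the wedge that long, $\psi-Y$ becomes smaller than every power of $\epsilon$. The identity

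$$
hy=\psi^2-Y^2/(Q+y)
$$

shows that an orbit with $|h|\ge c_1\epsilon$ must leave earlier. It also shows that the sign of $h$ selects the exit.

A landing orbit has $\psi-Y\to0$, and so tends to $O$. It meets each level $\psi=a\epsilon$, with $a>0$ fixed, only once, and it does so with $w\asymp1$. By Eq. (8), the local strong stable manifold meets such a level, for small $a$, with $w=O(\epsilon^2)$. The orbit is therefore not in that manifold, and it is tangent to the axis.

For the last claim assume $\delta h>0$. First set $\epsilon=0$ in Eqs. (6) and (7). An orbit with $h=0$ then tends exponentially to a saddle $(0,0,w)$ with unstable exponent $\gamma=\sqrt{w/2}$. Vectors tangent to $h=0$ stay bounded along it. The vector $(\delta\psi,\delta Y,\delta w)=(1,0,0)$ has $\delta h>0$. Its components obey a linear system with nonnegative coefficients, so it is asymptotic to a positive multiple of $e^{\gamma t}(1,2\gamma,0)$.

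Our initial point and vector field differ from these by $O(\epsilon)$. Take $t_1=a\log(1/\epsilon)$ with $a>0$ small and fixed. By Gronwall's inequality the fundamental matrices differ by $O(\epsilon^{1/2})$ up to $t_1$. Since $e^{\gamma t_1}\gg\log(1/\epsilon)$, our vector at time $t_1$ lies in the cone

$$
\delta\psi\ge|\delta w|,\qquad \delta Y\ge2\epsilon\,\delta\psi>0 .
$$

For all $t\ge t_1$ we have $\psi=o(w)$, by the decay established above. The linearized equations are

$$
\delta\dot\psi=\tfrac12(\delta Y-\epsilon\,\delta\psi),\quad
\delta\dot Y=(Q+2\psi^2)\delta\psi+\psi\,\delta w-\epsilon\,\delta Y,\quad
\delta\dot w=-\epsilon\,\delta w,
$$

up to $O(\epsilon^3)$ times the norm of the vector. In the cone they give $\delta\dot\psi\ge\delta Y/5$ and $\frac d{dt}|\delta w|\le C\epsilon^2\delta Y$. On the face $\delta Y=2\epsilon\,\delta\psi$ they give

$$
\tfrac d{dt}(\delta Y-2\epsilon\,\delta\psi)\ge(w-\psi-3\epsilon^2-C\epsilon^3)\,\delta\psi>0 .
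$$

The cone is therefore invariant, and $\delta\psi\to+\infty$. ∎

### D. Lorenz attractor

We use Shilnikov's criterion in the form proved in Ref. [14], Theorem 2, through inequalities (10) and (11) of that paper. For pseudohyperbolicity, see also Secs. 1.1–1.3 of Ref. [15].

Consider a smooth family of three-dimensional flows that commute with an involution. Let $O$ be a symmetric saddle with exponents $\gamma_u>0>\gamma_s>\gamma_{ss}$, and put $\nu=|\gamma_s|/\gamma_u$. Suppose the involution reverses the $\gamma_u$-eigenvector and fixes the $\gamma_s$-eigenvector. Suppose that at one parameter value $\nu=1$ and both separatrices return to $O$ tangent to the $\gamma_s$-eigenvector. They then form a *homoclinic butterfly*.

Take a small cross-section near $O$, on which $W^s_{loc}(O)$ is $U=0$. For nearby parameters, the return map satisfies

$$
\bar U=\operatorname{sgn}U\,\big[\mu+(A+o(1))|U|^\nu\big].\tag{13}
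$$

Here $\mu$ measures the splitting of the loops and $A$ is their separatrix value. The error tends to zero as $U\to0$ and the parameters approach those of the butterfly. The value $A$ is continuous along families of such butterflies. It vanishes exactly when $\mathcal E$ is tangent to $W^s(O)$, and its sign records the orientation of their intersection [16].

**Criterion.** *Let $0<A<1$ and $1<c<2$. For all parameters sufficiently close to those of the butterfly with*

$$
\nu<1,\qquad \mu=-(A/c)^{1/(1-\nu)},\tag{14}
$$

*the flow has a Lorenz attractor. It has a pseudohyperbolic trapping region that contains the strip $|U|\le|\mu|$ and lies in any prescribed neighborhood of the butterfly.*

*Proof of Theorem 2.* For large $n$, consider the parameter rectangle

$$
m_1\le m\le m_2,\qquad \tfrac12\min\tau_*\le n\epsilon\le2\max\tau_* .
$$

Divide it into three sets:

- $\mathcal P_+$, where $N>n$, or $N=n$ and the orbit of $x_n$ passes;
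- $\mathcal P_-$, where $N<n$, or $N=n$ and that orbit turns back;
- $\mathcal H$, where $N=n$ and that orbit lands.

The index $N$ is locally constant unless $h_N=c_1\epsilon$. At such a parameter the orbit of $x_N$ passes. Nearby, the index can only increase by one, and then the last $h$ is below $-c_1\epsilon$, so the last orbit turns back. It follows that $\mathcal P_+$ and $\mathcal P_-$ are relatively open. By Lemma 4 they contain the sides of smallest and largest $\epsilon$, respectively.

On $\mathcal H$, the separatrix $\Gamma$ and its symmetric image form a homoclinic butterfly with itineraries $\omega_0$ and $\omega_1$. Near a point of $\mathcal H$, the signed distance from $\Gamma$ to $W^s_{loc}(O)$ is analytic in $(\epsilon,m)$. Near $O$, the two components of $\psi Y>0$ are invariant and carry orbits away from $O$. Hence this distance vanishes on $\mathcal H$ and has opposite signs on $\mathcal P_+$ and $\mathcal P_-$. By analyticity the interior of $\mathcal H$ is closed in the rectangle, so it is empty.

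The closures of $\mathcal P_\pm$ therefore cover the rectangle. Their intersection lies in $\mathcal H$ and separates two opposite sides. By a standard theorem of plane topology, it contains a continuum $\mathcal K$ joining the sides $m=m_1$ and $m=m_2$.

The vector $\delta x_n$ depends continuously on the parameters and, together with the flow direction, spans $\mathcal E$. By Lemmas 4 and 5 it points to opposite sides of $W^s(O)$ at the two ends of $\mathcal K$. So $A$ changes sign on $\mathcal K$, and at some point of $\mathcal K$ we have $0<A<1$.

Arbitrarily near this point there are parameters with $\mu>0$ and with $\mu<0$. Join two of them by a segment, and increase $d$ slightly along it, so that $\nu<1$. As the increase tends to zero, $(A/c)^{1/(1-\nu)}$ tends to zero uniformly. The intermediate value theorem gives a solution of Eq. (14). The criterion now provides a Lorenz attractor with a trapping region $\mathcal D$.

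Property (a) follows from the expansion of areas. For (b), take a small ball around $O$ inside $B$. Choose $\mathcal D$ so thin that an orbit leaving the ball follows one of the loops until it returns. Every orbit outside the null set $W^s(O)$ leaves the ball infinitely often. Each complete circuit adds $\omega_0$ or $\omega_1$ to its itinerary.

For (c), encode the concatenation by signs $s_j=\pm1$ and put $U_j=\sum_{i\ge0}s_{j+i}2^{-i-1}$. Then

$$
U_{j+1}=2U_j-s_j,\qquad 2^{-\ell-1}\le s_jU_j\le1-2^{-\ell}.
$$

Let $r=2^{-\ell-2}$ and measure $U$ in units of $|\mu|$. Equation (13) becomes $\bar U=\operatorname{sgn}U\,(c|U|^\nu-1)+o(1)$. Take $c$ close to 2, and then the parameters close to the butterfly. On $r\le|U|\le1$, the map is then within $r/2$ of $2U-\operatorname{sgn}U$.

The image of any path across the strip $|U-U_j|\le r$ thus contains a path across the strip $|U-U_{j+1}|\le r$. The resulting nested subpaths have a common point, and its itinerary is the prescribed one. All the conditions used for (a)–(c) and for the Lorenz attractor are open. ∎

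## V. SYNAPTIC COUPLING

We now prove Theorem 1. Fix $(b,\kappa,D)$ and $\mathcal D$ as in Theorem 2. We may assume that the flow enters $\mathcal D$ transversally. The substitution $z_1\to-z_1$ changes the sign of $\kappa$ in Eq. (3) and preserves both moduli. The argument therefore covers inhibitory as well as excitatory coupling between the populations.

On $\mathcal D$ we have $|z_k|>1/4$. Hence $X=(Z_0\bar Z_1,|Z_0|^2-|Z_1|^2)$ and $\phi=\arg Z_0$ are coordinates for Eqs. (1) on $\mathcal D\times S^1$. With the parameters (2), $\dot\phi=2+O(\chi)$ and $\dot X=O(\chi)$. Take $s=\chi\phi/2$ as time. The usual averaging transformation, which is $O(\chi)$-close to the identity, gives

$$
dX/ds=F_0(X)+O(\chi).\tag{15}
$$

Here $F_0$ is the reduced vector field of Eq. (3), by Sec. II A. The remainder is periodic in $s$ and is small together with its $X$-derivative. For small $\chi$, $\mathcal D\times S^1$ is a trapping region in the averaged coordinates.

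Pseudohyperbolicity persists under such perturbations [17]. Near the maximal invariant set there is a cone field that a fixed time map of $F_0$ sends strictly into itself, expanding areas of the planes it contains. The corresponding map of Eq. (15) does the same. Every solution in the trapping region eventually stays in this neighborhood. Its linearization thus expands some areas exponentially. Since $s$ and $t$ are comparable, (a) follows.

The saddle $O$ continues to a hyperbolic periodic orbit of Eqs. (1), whose stable manifold has measure zero. Every solution outside this manifold leaves the ball around $O$ infinitely often. Each time it follows one of the loops, as before. This gives (b).

On $r\le|U|\le1$ the return time of $F_0$ is bounded. The return map of Eq. (15) is therefore continuous there and converges to that of $F_0$, uniformly in $\phi$. For small $\chi$ the extra error in $U$ is less than $r/2$. The argument with nested paths applies unchanged and gives (c).

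Finally, fix such a $\chi$. Any sufficiently $C^1$-small change of Eqs. (1) only adds a small term to Eq. (15), and the argument above did not use symmetry. In particular, the conclusions hold on an open set of all five parameters. ∎

## VI. DISCUSSION

Two identical neural populations can exchange the synchronized and desynchronized roles chaotically without noise, delay, adaptation or external forcing. For the parameters constructed here, the trapping region contains no stable periodic orbit, and no small perturbation creates one. The chaos comes from breaking the homoclinic structure of a reversible limit. This realizes, at the limit of pure cosine coupling, the kind of mechanism proposed in Ref. [10].

In the weak-coupling limit, both features emphasized in Ref. [4], heterogeneity and finite pulse width, are necessary. In unscaled variables, Eq. (4) gives

$$
\dot\Lambda=4D\,(q_0|z_1|^2+q_1|z_0|^2)-b\Lambda\,(|z_0|^2+|z_1|^2+2\kappa\,\mathrm{Re}\,z_0\bar z_1).
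$$

For $|\kappa|<1$ and $|z_k|<1$, both parentheses are positive away from $z_0=z_1=0$. If only one of $b$ and $D$ is positive, $\Lambda$ is a Lyapunov function of Watanabe–Strogatz type [18]. With instantaneous pulses ($b=0<D$), every solution tends to incoherence. With identical neurons ($D=0<b$), every nonzero solution approaches the two invariant discs $q_0=0$ and $q_1=0$, on which the dynamics is planar.

The results have definite limits. They concern the macroscopic equations, and we make no claim about finite networks over infinite times. The parameter sets are thin, and the proof gives no numerical threshold for $n$ or $\chi$. The episodes are brief compared with the synchronous intervals between them. For $J_{in}=20$, Ref. [4] reports complex dynamics in the window $4.5<J_{ex}<8.3$, which contains the ratio $J_{ex}/J_{in}=1/3$. Whether the attractors constructed here continue to those observed in Refs. [4] and [7] remains open.
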